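# Exact Asynchronous Temporal Robustness of Temporal Logic Specifications: Analysis and Control Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal that satisfies a Signal Temporal Logic specification may cease to do so when its components are shifted independently in time. The asynchronous temporal robustness of Rodionova, Lindemann, Morari and Pappas is a lower bound on the range of harmless shifts. Existing exact methods are exponential in the number of components. We define a nondecreasing sequence of sound recursive semantics that starts at their robustness. For every formula, in continuous and discrete time, the sequence is exact from level $w$ on, where $w$ is a treewidth-type parameter of the formula. For many missions, $w$ does not depend on the number of agents.

In discrete time, for bounded-time formulas whose predicates read a bounded number of components, each fixed level is computable in polynomial time. For linear dynamics and predicates, it can be maximized by a Mixed-Integer Linear Program (MILP) of polynomial size. We also prove discrete-time converses for formulas in which each predicate occurs once and has its own shift, with the intervals and the signal as input. For these formulas, every level below $w$ can be off by an unbounded factor. Under the Exponential Time Hypothesis, the best exponent of the horizon in the running time grows linearly with $w$.

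## 1 Introduction

The agents of a *time-critical system* rarely run exactly on schedule. A robot may start late, and a vehicle may reach a meeting point early. A designer needs to know how large such deviations can become before the mission fails.

*Signal Temporal Logic* (STL) [2] makes this question precise. Rodionova, Lindemann, Morari and Pappas [1] study a recursively defined asynchronous temporal robustness $\theta^\pm$. Their main theorem [1, Section 5.2] says that shifting the predicates in a common direction, by individual amounts smaller than $|\theta^\pm|$, preserves the truth value of the formula. They point out that the converse fails. For instance, a goal visited for one instant in the middle of a long time window has robustness zero, although large shifts are harmless. The recursion forgets that a predicate is shifted by the *same* amount at all times.

In this paper, we let the recursion remember up to $k$ shifts at once. We identify a value of $k$ at which the sufficient condition of [1] becomes necessary and sufficient. For discrete-time formulas without repeated predicates, each predicate having its own shift, we show that this value is the smallest one that works for all intervals and signals.

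### 1.1 Related Work

Recursive temporal robustness originates with Donzé and Maler [3]. After [1], it was extended to two-sided shifts [4], to predicates involving several agents [5], and to joint perturbations in space and time [6]. An MILP encoding of the last semantics appears in [7]. These semantics propagate the robustness of predicates by minima and maxima, and in general they underestimate the admissible shifts.

The exact range of admissible shifts was defined by Lindemann, Rodionova and Pappas [8]. The closest work to ours is that of Yu, Yin and Lindemann [9], who give a sound and complete mixed-integer encoding. For $c$ agents, $\Theta$ shifts per agent and horizon $H$, it uses up to $(H+1)\Theta^c-H(\Theta-1)^c$ binary variables per predicate. Other models of timing uncertainty include distances between signals [10], unknown observation latency [11], and distributed signals without a global clock [12].

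Our tools come from constraint satisfaction. The closure rules below are those of $k$-consistency, which is complete for bounded treewidth [13, 14]. Atserias, Bulatov and Dalmau [15] proved a converse, and we use a parity construction of the kind used there. Treewidth-based hardness results are due to Grohe [16] and Marx [17]. These results do not apply directly, since STL alternates quantifiers over time and the available constraints arise only from translating traces. The new ingredients are the recursive semantics, the width, the exactness proof, and the realization of constraint problems inside a prescribed formula.

### 1.2 Contributions and Paper Outline

- We define sound semantics $\theta^0\le\theta^1\le\cdots$, where $\theta^0$ is the robustness of [1] (Theorem 4.1).
- We prove that $\theta^k$ is exact once $k$ reaches the width of the formula. This holds for all formulas and signals in both time domains (Theorem 5.2).
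- In discrete time, for bounded-time formulas of bounded width whose predicates read a bounded number of components, we compute the exact robustness in polynomial time. For linear systems and predicates, we obtain a polynomial-size MILP (Propositions 5.3 and 6.1).
- For the discrete-time formula classes of Section 5.3, we prove that no lower level is exact and give conditional lower bounds for all algorithms (Theorems 5.4 and 5.5).

Sections 2 and 3 contain the definitions. Section 4 treats soundness, Section 5 exactness and optimality, and Section 6 control design. Examples and conclusions follow in Sections 7 and 8. The proofs are in the appendices.

## 2 Background on Signal Temporal Logic

The time domain $\mathbb T$ is $\mathbb R$ or $\mathbb Z$, and all intervals are taken within $\mathbb T$. We write formulas in negation normal form:
$$\varphi::=\top\mid\bot\mid p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\Diamond_I\varphi\mid\Box_I\varphi\mid\varphi\,\mathcal U_I\,\varphi\mid\varphi\,\mathcal R_I\,\varphi .$$
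Here $p$ belongs to a set $AP$ of predicates and $I\subseteq\mathbb T_{\ge0}$ is a nonempty interval. As in [1], $\alpha\,\mathcal U_I\gamma$ holds at $t$ if $\gamma$ holds at some $t'\in t+I$ and $\alpha$ holds on $[t,t')$. Its dual $\alpha\,\mathcal R_I\gamma$ holds at $t$ if, for every $t'\in t+I$, either $\gamma$ holds at $t'$ or $\alpha$ holds somewhere in $[t,t')$. A *node* is an occurrence of a subformula. Nodes of the first four kinds are *leaves*.

The state of a signal $\mathbf x$ is split into $c$ components, whose indices we call *clocks*. Each predicate reads a specified set of clocks. For $\tau\in\mathbb T^c$, the shifted signal is
$$x^\tau_t=\big(x^{(1)}_{t+\tau_1},\dots,x^{(c)}_{t+\tau_c}\big).$$
We write $(\tau,t)\models\varphi$ if $\mathbf x^\tau$ satisfies $\varphi$ at $t$.

In the *predicate-shift model* of [1], the components are the Boolean traces of the predicates, so each predicate has its own clock. We admit all shifts of these traces. The model of [8, 9] is obtained by taking one clock per agent.

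Fix one of the shift ranges $S_r=[0,r]$, $[-r,0]$ or $[-r,r]$, where $r\in\mathbb T_{\ge0}$. They give left, right and two-sided robustness. Whenever we speak of robustness, we assume that $\mathbf x$ satisfies $\varphi$ at $t$. For a violated formula, the results apply to the negation normal form of $\neg\varphi$.

## 3 Temporal Robustness

### 3.1 Exact Asynchronous Temporal Robustness

Following [8], the quantity of interest is
$$\rho_\varphi(\mathbf x,t)=\sup\{r:\ (\tau,t)\models\varphi\text{ for all }\tau\in S_r^c\}.$$
For one-sided ranges, restricting to $\tau_1=\dots=\tau_c$ gives the synchronous robustness $\eta^\pm$ of [1]. The asynchronous robustness $\theta^\pm$ of [1] assigns to a predicate the signed time for which its truth value persists into the future ($+$) or past ($-$). It evaluates the operators by infima and suprema. We omit the arguments $\varphi,\mathbf x,t$ when they are clear.

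### 3.2 Temporal Robustness of Level $k$

Fix $r$ and an integer $k\ge0$. A *partial shift* assigns values in $S_r$ to at most $k$ clocks. Let $P=P_{k,r}$ be the set of partial shifts, and let $\sigma_0$ be the one with empty domain. A set $C\subseteq P$ is *closed* if it obeys two rules.

- **(C1)** If $\sigma\in C$ and $\sigma'\in P$ extends $\sigma$, then $\sigma'\in C$.
- **(C2)** If $|\mathrm{dom}\,\sigma|<k$, $d\notin\mathrm{dom}\,\sigma$, and $\sigma\cup\{d\mapsto b\}\in C$ for all $b\in S_r$, then $\sigma\in C$.

The closed sets form a complete lattice. The meet $\bigcap$ is intersection, and the join $\bigsqcup$ is the least closed set containing the union. The empty meet is $P$ and the empty join is $\emptyset$.

Call $\sigma\in P$ *valid* for $\psi$ at $t$ if $(\tau,t)\models\psi$ for every $\tau\in S_r^c$ extending $\sigma$. Let $V_\psi(t)$ be the set of these $\sigma$. It is closed.

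**Definition 3.1.** For a leaf $\psi$, put $C_\psi(t)=V_\psi(t)$. For the other nodes, put
$$\begin{aligned}
C_{\alpha\wedge\gamma}(t)&=C_\alpha(t)\cap C_\gamma(t),& C_{\Box_I\gamma}(t)&=\bigcap_{t'\in t+I}C_\gamma(t'),\\
C_{\alpha\vee\gamma}(t)&=C_\alpha(t)\sqcup C_\gamma(t),& C_{\Diamond_I\gamma}(t)&=\bigsqcup_{t'\in t+I}C_\gamma(t'),
\end{aligned}$$
$$\begin{aligned}
C_{\alpha\,\mathcal U_I\gamma}(t)&=\bigsqcup_{t'\in t+I}\Big(C_\gamma(t')\cap\bigcap_{t''\in[t,t')}C_\alpha(t'')\Big),\\
C_{\alpha\,\mathcal R_I\gamma}(t)&=\bigcap_{t'\in t+I}\Big(C_\gamma(t')\sqcup\bigsqcup_{t''\in[t,t')}C_\alpha(t'')\Big).
\end{aligned}$$
The radius $r$ is *certified at level $k$* if $\sigma_0\in C_\varphi(t)$. The *level-$k$ temporal robustness* $\theta^k_\varphi(\mathbf x,t)$ is the supremum of the certified radii.

**Example 1.** A supervisor must meet one of two workers:
$$\varphi=\Diamond_{[0,40]}\big(q\wedge(p_1\vee p_2)\big).$$
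Take $\mathbb T=\mathbb Z$, $t=0$, $S_r=[0,r]$ and one clock per predicate. Let $q,p_1,p_2$ be true exactly on $[18,22]$, $[16,20]$ and $[20,24]$, respectively. Then $\theta^+=2$ and $\eta^+=22$.

For $k=1$ and $r=4$, we have $C_{p_1}(16)=C_{p_2}(20)=P$. Time 16 contributes the shifts $2,3,4$ of $q$ to $C_\varphi(0)$, and time 20 contributes $0,1,2$. Rule (C2) therefore certifies $r=4$.

## 4 Soundness of Temporal Robustness

The first result contains both the time-shift theorem of [1] and its comparison of $\theta^\pm$ with $\eta^\pm$.

**Theorem 4.1 (Soundness).** *For every formula $\varphi$ and every signal that satisfies it at $t$,*
$$0\le\theta^0\le\theta^1\le\theta^2\le\dots\le\rho .$$
*For one-sided shifts, $\rho\le\eta^\pm$. For one-sided shifts in the predicate-shift model, $\theta^0=\theta^\pm$.*

**Example 1 (continued).** For $k=1$ and $r=5$, the set $C_q(t)$ contains only shifts of $q$, while $C_{p_1\vee p_2}(t)$ contains only shifts of workers. Their intersection is empty, so $\theta^1=4$.

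The first meeting takes place if $\tau_{p_1}-\tau_q\in[-6,2]$, and the second if $\tau_{p_2}-\tau_q\in[-2,6]$. For $r=5$, the first is guaranteed when $\tau_q\ge3$ and the second when $\tau_q\le2$. The shift $(\tau_q,\tau_{p_1},\tau_{p_2})=(3,6,0)$ prevents both. Thus $\rho=5$.

## 5 Exact Robustness with Respect to Time Shifts

### 5.1 The Width of a Formula

The operand of $\Diamond$, the right operand of $\mathcal U$ and the left operand of $\mathcal R$ are *existential*. The other operands of temporal operators are *universal*. A *block* is an existential operand that is not contained in another one. The nodes outside all blocks form the *skeleton*.

A node of a block $\beta$ is *inner* if it is, or lies in, a universal operand of an operator of $\beta$. Otherwise it is *outer*. Two distinct leaves of $\beta$ are *coupled* unless their lowest common ancestor is an outer disjunction. The graph $G_\beta$ has the clocks of $\beta$ as vertices. Two distinct clocks are adjacent if they are read by one leaf or by two coupled leaves.

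The *interface* $D(\psi)$ of a skeleton node $\psi$ consists of those clocks of $\psi$ that occur in both operands of some $\vee$, $\mathcal U$ or $\mathcal R$ node at or above $\psi$. Put $G(\psi)=G_\beta$ if a block $\beta$ is an operand of $\psi$, and let $G(\psi)$ be empty otherwise.

Recall that a tree decomposition of a graph is a tree of vertex sets, called bags, that covers all vertices and edges and in which the bags containing any given vertex form a subtree. The treewidth $\mathrm{tw}$ is the least possible size of a largest bag, minus one. The empty graph has treewidth $-1$. Every clique lies in some bag.

**Definition 5.1 (Width).** For $\mathbb T=\mathbb Z$,
$$w(\varphi)=\max_{\psi\text{ in the skeleton}}\Big(|D(\psi)|+\mathrm{tw}\big(G(\psi)-D(\psi)\big)+1\Big).$$
For $\mathbb T=\mathbb R$, apply this definition after replacing every $\alpha\,\mathcal U_I\gamma$ by $\Diamond_{[0,0]}(\alpha\,\mathcal U_I\gamma)$ and every $\alpha\,\mathcal R_I\gamma$ by $(\Box_{[0,0]}\alpha)\,\mathcal R_I\gamma$.

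These replacements change neither truth values nor the sets $C_\varphi(t)$. We always have $w(\varphi)\le c$. The width of a conjunction is the maximum of the widths of its conjuncts, even if they share clocks.

### 5.2 Exactness

Our main result needs no regularity of the signal. It allows repeated predicates, unbounded intervals and predicates that read several clocks.

**Theorem 5.2 (Exactness).** *Let $\mathbb T\in\{\mathbb R,\mathbb Z\}$, let $\mathbf x$ satisfy $\varphi$ at $t$, and let $k\ge w(\varphi)$. A radius $r$ is certified at level $k$ if and only if $(\tau,t)\models\varphi$ for all $\tau\in S_r^c$. Consequently,*
$$\theta^k_\varphi(\mathbf x,t)=\rho_\varphi(\mathbf x,t).$$

For left shifts in continuous time, this reads
$$\theta^k=r\iff\begin{cases}(\tau,t)\models\varphi\text{ for all }\tau\in[0,r)^c,\text{ and}\\ \text{if }r<\infty,\text{ then for every }\epsilon>0\text{ some }\tau\in[0,r+\epsilon)^c\text{ violates }\varphi\text{ at }t.\end{cases}$$
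In [1], such an equivalence is obtained only for synchronous shifts. The formula of Example 1 has width 2, so there
$$\theta^+=2<\theta^1=4<\theta^2=\rho=5<\eta^+=22.$$

For computation we use the *finite-horizon setting*. Here $\mathbb T=\mathbb Z$, $t=0$, the formula has time length at most $H$ with $H\ge2$, and the signal is given on $[0,H]$ and held constant on either side. A shift beyond $\pm H$ acts like $\pm H$. Hence $\rho\ge H$ implies $\rho=\infty$, and $\min(\rho,H)$ determines $\rho$.

**Proposition 5.3.** *Fix $k\ge0$ and $a\ge1$. In the finite-horizon setting, suppose that each predicate reads at most $a$ clocks and can be evaluated in unit time. Then $\min(\theta^k,H)$ is computable in time $O(|\varphi|\,H^{a+1}(cH)^k\log H)$. If $w(\varphi)\le k$, so is $\rho$.*

### 5.3 Optimality of the Width

This subsection uses the finite-horizon setting. A *template* is a formula with unspecified intervals whose leaves are distinct, possibly negated predicates, each reading one clock. An *instance* specifies the intervals, the horizon, and Boolean traces that satisfy the formula. Arbitrary traces can be realized by letting each predicate test the sign of its own coordinate.

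A template is *separated* if all its interfaces are empty. It is *repetition-free* if distinct leaves read distinct clocks, in which case it is separated. In the predicate-shift model, every template is repetition-free.

**Theorem 5.4 (No lower level suffices).** *For every separated template of width $w$, there is a constant $r_0$ such that, for every $R$, some instance has $\rho\ge R$ and $\theta^k<r_0$ for all $k<w$.*

Thus, for a separated template, level $k$ is exact on all instances if and only if $k\ge w$. The case $k=0$ determines the templates for which the converse of the theorem of [1] holds.

The next result uses the Exponential Time Hypothesis (ETH). It implies that, for some $\epsilon>0$, 3-colorability of $n$-vertex graphs cannot be decided in time $O(2^{\epsilon n})$ [18].

**Theorem 5.5 (Lower bound for all algorithms).** *Assume ETH. There are absolute constants $\kappa,w_0>0$ with the following property. Fix a separated template of width $w\ge w_0$. Suppose that an algorithm returns a number in $[\rho/H^{1/5},\rho]$ on every instance, in time $O(H^\xi)$. Then $\xi\ge w^\kappa$. If the template is repetition-free, then $\xi\ge\kappa w$.*

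Proposition 5.3 gives time $O(H^{w+2}\log H)$ for a fixed template. Under ETH, the best exponent is therefore of order $w$ for every repetition-free template with $w\ge w_0$.

## 6 Temporally-Robust STL Control Synthesis

### 6.1 Problem Formulation

In the finite-horizon setting, consider the system $x_{t+1}=Ax_t+Bu_t$ with a given initial state and with states and inputs in bounded polytopes. The predicates have the form $\mu\ge0$ with $\mu$ affine. Since an MILP cannot express strict inequalities, we adopt the usual margin convention: the predicate values on all shifted states must avoid a fixed small interval $(-\epsilon,0)$.

**Problem 1.** Given $r^*\in\{1,\dots,H\}$, find inputs that maximize $\rho_\varphi(\mathbf x,0)$, subject to the above constraints, satisfaction of $\varphi$, and $\rho_\varphi(\mathbf x,0)\ge r^*$.

### 6.2 MILP Encoding

Introduce one binary variable for each predicate and each tuple of times in $[0,H]$ at which its components may be read. Tie it to the truth value of the predicate by big-$M$ constraints.

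For each $r\in\{1,\dots,H\}$, Definition 3.1 unfolds into an AND/OR circuit over these variables and their complements. Its output $y_r$ indicates that $r$ is certified. As in [19], the gates can be represented by continuous variables in $[0,1]$. Bound an AND gate from above by each input, and an OR gate by the sum of its inputs. Finally, impose the dynamics and $y_{r^*}=1$, and maximize $\sum_{r=1}^Hy_r$.

**Proposition 6.1.** *Fix $k\ge0$ and $a\ge1$, and let each predicate read at most $a$ clocks. The MILP has polynomial size and at most $|AP|(H+1)^a$ binary variables. It maximizes $\min(\theta^k,H)$ subject to $\theta^k\ge r^*$. If $w(\varphi)\le k$, it solves Problem 1.*

In the predicate-shift model we have $a=1$. The encoding then uses $O(H|AP|)$ binary variables, the same order as the synchronous encoding of [1]. The asynchronous encoding of [1] uses $O(H(|AP|+|\varphi|))$ binary variables and optimizes only a lower bound on $\rho$. The price of exactness is a larger number of continuous variables.

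## 7 Case Studies

The following widths are read off from Definition 5.1, with one clock per predicate.

| Formula | Width |
|---|---|
| $\Box_I(p_1\vee\dots\vee p_n)$ | $0$ |
| $\Box_I(\neg q\vee\Diamond_J(p_1\vee\dots\vee p_n))$ | $1$ |
| $\Diamond_I(q\wedge(p_1\vee\dots\vee p_n))$ | $2$ |
| $\Diamond_I(p_1\wedge\dots\wedge p_n)$ | $n$ |
| $\Diamond_I\Box_J(p_1\vee\dots\vee p_n)$ | $n$ |

With one clock per agent, the coordination and surveillance missions of [1, Section 7] have widths 2 and 1, respectively.

For a larger mission, let $n$ workers keep apart ($d_{ij}$), keep a site under watch ($s_i$), and send someone to meet a supervisor:
$$\bigwedge_{i<j}\Box_I\,d_{ij}\ \wedge\ \Box_I\bigvee_is_i\ \wedge\ \Diamond_J\Big(q\wedge\bigvee_ip_i\Big).$$
With one clock per agent, this formula has width 2 for every $n$, and $a=2$. Exact monitoring takes time polynomial in $n$ and $H$, although there are $|S_r|^{n+1}$ shift vectors of radius $r$.

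## 8 Conclusions and Future Work

Evaluating the STL recursion on closed sets of partial shifts turns the time-shift guarantee of [1] into an equivalence once the level reaches the width of the formula. The equivalence holds in both time domains, while our algorithms are for discrete time. The lower bounds do not cover repeated predicates or nonempty interfaces, where the width may overestimate the level needed. These cases, continuous-time algorithms and a numerical evaluation of the MILP are left for future work.

## Appendix A. Proofs of Section 4

We write $C^{k,r}_\psi(t)$ when the parameters matter.

**Lemma A.1.** *For all $\psi$ and $t$:*

1. $C^{k,r}_\psi(t)\subseteq V_\psi(t)$.
2. $C^{k,r}_\psi(t)\subseteq C^{k+1,r}_\psi(t)$.
3. *If $r\le r'$, then $C^{k,r'}_\psi(t)\cap P_{k,r}\subseteq C^{k,r}_\psi(t)$. In particular, every radius below a certified radius is certified.*

*Proof.* All three statements are clear for leaves. We check that meets and joins preserve them.

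(1) For $Y\subseteq S_r^c$, the set $V(Y)$ of partial shifts all of whose total extensions lie in $Y$ is closed. Moreover, $\bigcap_iV(Y_i)=V(\bigcap_iY_i)$ and $\bigsqcup_iV(Y_i)\subseteq V(\bigcup_iY_i)$.

(2) A closed subset of $P_{k+1,r}$ meets $P_{k,r}$ in a closed set. A join at level $k$ is therefore contained in the corresponding join at level $k+1$. Meets are immediate.

(3) For closed $C\subseteq P_{k,r}$, the set $C^+=C\cup(P_{k,r'}\setminus P_{k,r})$ is closed in $P_{k,r'}$. The map $C\mapsto C^+$ is monotone and commutes with meets. Induction gives $C^{k,r'}_\psi(t)\subseteq C^{k,r}_\psi(t)^+$. ∎

### A.1 Proof of Theorem 4.1

At level 0 the only closed sets are $\emptyset$ and $\{\sigma_0\}$, so the recursion is Boolean. For $r=0$ it is the usual semantics, and hence $0$ is certified. Lemma A.1 gives the chain of inequalities. Restricting to equal shifts gives $\rho\le\eta^\pm$.

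In the predicate-shift model, a leaf $\psi$ has $\sigma_0\in C^{0,r}_\psi(t)$ exactly when it holds on $t+S_r$. Thus
$$\theta^\pm_\psi(\mathbf x,t)>r\ \Longrightarrow\ \sigma_0\in C^{0,r}_\psi(t)\ \Longrightarrow\ \theta^\pm_\psi(\mathbf x,t)\ge r .$$
Both implications are preserved by infima and suprema, so they hold for all $\psi$. This proves $\theta^0=\theta^\pm$ for $\mathbb T=\mathbb R$. For $\mathbb T=\mathbb Z$ and $r\ge1$, the same induction applies with the first hypothesis weakened to $\theta^\pm_\psi>r-1$, and equality follows again. ∎

## Appendix B. Proofs of Section 5

### B.1 Proof of Theorem 5.2

For $\mathbb T=\mathbb R$, first make the replacements of Definition 5.1. Then no $\mathcal U$ node lies in the skeleton.

In the next two lemmas, $\beta$ is a block and $D$ is the interface of its parent. Fix a tree decomposition of $G_\beta-D$ with bags of size at most $k-|D|$. Every clique $Q$ of $G_\beta$ then satisfies $|D\cup Q|\le k$. Cliques may be empty.

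**Lemma B.1.** *If $\tau\in S_r^c$ and $(\tau,t)\models\beta$, then $\tau|_{D\cup Q}\in C_\beta(t)$ for some clique $Q$ of $G_\beta$.*

*Proof.* For a set $K$ of leaves, let $\psi[K]$ be $\psi$ with all other leaves replaced by $\bot$. We claim that if an outer node $\psi$ holds under $\tau$ at a time $t$, then so does $\psi[K]$ for some set $K$ of pairwise coupled leaves of $\psi$. We use induction.

- For a leaf or a $\Box$ node, take all its leaves.
- For $\vee$ and $\Diamond$, take the set given by a witnessing operand or time.
- For $\wedge$, take the union of the two sets.
- For $\alpha\,\mathcal U_I\gamma$, take all leaves of $\alpha$ together with the set for $\gamma$ at a witnessing time.
- For $\alpha\,\mathcal R_I\gamma$ and $\mathbb T=\mathbb Z$, take all leaves of $\gamma$. If $\alpha$ holds at some time $\ge t$, add its set at the first such time. That time lies in every interval $[t,t')$ in which $\alpha$ holds somewhere.
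- For $\alpha\,\mathcal R_I\gamma$ and $\mathbb T=\mathbb R$, take all leaves. Here $\alpha$ is a $\Box$ node.

In each case $K$ is pairwise coupled. Indeed, leaves in a common universal operand are coupled, and so are leaves on opposite sides of $\wedge$, $\mathcal U$ or $\mathcal R$.

Apply the claim to $\beta$. The clocks read by $K$ form a clique $Q$. For every node $\psi$ of $\beta$ and every time $s$, the relation $(\tau,s)\models\psi[K]$ implies $\tau|_{D\cup Q}\in C_\psi(s)$. This holds for leaves, and it propagates because meets are intersections and joins contain unions. ∎

The next lemma is the standard consistency argument [13, 14].

**Lemma B.2.** *Let $C$ be closed and let $\sigma$ have domain $D$. If every $\tau\in S_r^c$ extending $\sigma$ satisfies $\tau|_{D\cup Q}\in C$ for some clique $Q$ of $G_\beta$, then $\sigma\in C$.*

*Proof.* Suppose $\sigma\notin C$. By (C1), $P\setminus C$ is closed under restriction. By (C2), each of its members extends within $P\setminus C$ to any larger domain of size at most $k$.

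Extend $\sigma$ in this way to a root bag. To pass from a bag $X$ to a child $X'$, restrict to $D\cup(X\cap X')$ and extend to $D\cup X'$. The bags containing a clock form a subtree, so these assignments are compatible. Complete their union to $\tau\in S_r^c$. For every clique $Q$, the set $Q\setminus D$ lies in a bag, so $\tau|_{D\cup Q}\notin C$. This contradicts the hypothesis. ∎

We now prove the following statement by induction over the skeleton.

> If $\sigma\in V_\psi(t)$ assigns no clock of $\psi$ outside $D(\psi)$, then $\sigma\in C_\psi(t)$.

Taking $\psi=\varphi$ and $\sigma=\sigma_0$ then proves the theorem, in view of Lemma A.1(1).

We may assume $\mathrm{dom}\,\sigma=D:=D(\psi)$. Deleting clocks that do not occur in $\psi$ preserves validity, and (C1) restores them. After that deletion, all extensions to $D$ are valid, and (C2) recovers $\sigma$ from them because $|D|\le k$.

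The induction hypothesis applies to $\sigma$ and to each skeleton operand $\gamma$ of $\psi$, since a clock of $\gamma$ that lies in $D$ also lies in $D(\gamma)$.

If $\psi$ is a $\vee$, $\mathcal U$ or $\mathcal R$ node, then $\sigma$ fixes every clock common to its operands. Any two total extensions of $\sigma$ can therefore be *spliced*: some extension agrees with the first on the clocks of the left operand and with the second on those of the right.

**Case of a leaf, $\wedge$ or $\Box$.** For a leaf, the claim is the definition. Otherwise $\sigma$ is valid for each operand at each relevant time, and the induction hypothesis applies.

**Case $\alpha\vee\gamma$.** If $\sigma$ were valid for neither operand, splicing two counterexamples would violate $\psi$. Apply the induction hypothesis to an operand for which $\sigma$ is valid.

**Case $\Diamond_I\beta$.** Every extension of $\sigma$ satisfies $\beta$ somewhere in $t+I$. Apply Lemma B.1, and then Lemma B.2 with $C=C_\psi(t)$.

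**Case $\beta\,\mathcal R_I\gamma$.** Fix $t'\in t+I$. If $\sigma$ is valid for $\gamma$ at $t'$, then $\sigma\in C_\gamma(t')$. Otherwise splicing shows that every extension satisfies $\beta$ somewhere in $[t,t')$. Lemmas B.1 and B.2 then give $\sigma\in\bigsqcup_{t''\in[t,t')}C_\beta(t'')$. Intersecting over $t'$ proves the claim.

**Case $\alpha\,\mathcal U_I\beta$.** Here $\mathbb T=\mathbb Z$. Let $s\ge t$ be the first time at which $\sigma$ is not valid for $\alpha$, with $s=\infty$ if there is none. By induction, $\sigma\in C_\alpha(t'')$ for $t\le t''<s$.

Every extension $\tau$ of $\sigma$ satisfies $\beta$ at some $t'\in t+I$ with $t'\le s$. This is clear if $s=\infty$. If $s<\infty$ and $\tau$ had no such time, splicing it with an extension that falsifies $\alpha$ at $s$ would violate $\psi$. By Lemma B.1 and (C1), some clique $Q$ satisfies
$$\tau|_{D\cup Q}\in C_\beta(t')\cap\bigcap_{t''\in[t,t')}C_\alpha(t'')\subseteq C_\psi(t).$$
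Lemma B.2 gives $\sigma\in C_\psi(t)$. ∎

### B.2 Proof of Proposition 5.3

For $r\le H$ we have $|P|\le(c(2H+1)+1)^k$. The one-clock instances of (C1) and the instances of (C2) are Horn rules of total size $O(|P|)$ for fixed $k$. Forward chaining therefore computes a binary join in time $O(|P|)$.

A leaf costs $O(H^a|P|)$ per time step. With running meets and joins, an operator costs $O(H)$ binary lattice operations per time step. Only times in $[0,H]$ are needed. By Lemma A.1(3), binary search finds the largest certified radius up to $H$. The last assertion follows from Theorem 5.2. ∎

### B.3 Realizing Constraint Problems in a Block

Fix a template $\varphi$ and a block $\beta$. Multiplicative constants in this subsection may depend on the template. We prescribe the traces of the leaves directly.

**Isolating the block.** For any $W\ge0$, we can make $\varphi$ agree with $\Diamond_{[0,W]}\beta$, both in truth value and in Definition 3.1. A subformula whose leaves are all constantly true, or all constantly false, has that constant value, and its closed set is $P$ or $\emptyset$. Use such constants as follows.

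- Turn the parent of $\beta$ into $\Diamond_{[0,W]}\beta$, $\top\,\mathcal U_{[0,W]}\beta$ or $\beta\,\mathcal R_{[W+1,W+1]}\bot$.
- Make each higher ancestor pass on the value of its operand $\psi$, using $\psi\wedge\top$, $\psi\vee\bot$, $\Box_{[0,0]}\psi$, $\psi\,\mathcal U_{[1,1]}\top$ or $\bot\,\mathcal R_{[0,0]}\psi$.

All remaining intervals outside $\beta$ are $[0,0]$.

**Intervals inside the block.** Write $\mathsf X\psi$ for $\psi$ evaluated one step later. Choose the intervals according to this table, which also shows the resulting formulas.

| Node | If inner | If outer |
|---|---|---|
| $\Diamond\gamma$ | $[0,0]$: $\gamma$ | $[0,0]$: $\gamma$ |
| $\Box\gamma$ | $[0,0]$: $\gamma$ | $[0,1]$: $\gamma\wedge\mathsf X\gamma$ |
| $\alpha\,\mathcal U\gamma$ | $[1,1]$: $\alpha\wedge\mathsf X\gamma$ | $[2,2]$: $\alpha\wedge\mathsf X\alpha\wedge\mathsf{XX}\gamma$ |
| $\alpha\,\mathcal R\gamma$ | $[1,1]$: $\alpha\vee\mathsf X\gamma$ | $[0,1]$: $(\alpha\wedge\gamma)\vee(\gamma\wedge\mathsf X\gamma)$ |

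Given a finite set $Y_z\subset\mathbb Z$ for each leaf $z$, call traces *small* if each $z$ is true at no more than $|Y_z|$ times. Say that a formula *serves* a set $K$ of its leaves if the sets $Y_z$ can be chosen so that:

- **(a)** the formula holds at time 0 whenever each $z$ is true on $Y_z$;
- **(b)** it holds nowhere under small traces in which some leaf of $K$ is never true.

**Lemma B.3.** *The block $\beta$ serves every pair of coupled leaves.*

*Proof.* **Step 1.** Let $\psi$ be inner, let $Z\subset\mathbb Z$ be finite, and let $K$ be a set of at most $|Z|$ leaves of $\psi$. We construct sets $Y_z$ with two properties. First, $\psi$ holds on $Z$ whenever each $z$ is true on $Y_z$. Second, under small traces $\psi$ holds at no more than $|Z|$ times, and at fewer if a leaf of $K$ is never true.

For a leaf, take $Y_z=Z$. Under $\mathsf X$, translate $Z$ by one. For a conjunction, use $Z$ for both operands. For a disjunction, partition $Z$ between the operands so that each receives at least as many times as it has leaves in $K$. Both properties follow by induction, because the number of true times is at most the minimum for a conjunction and at most the sum for a disjunction.

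In particular, an inner node $\gamma$ serves every $K$ with $|K|\le1$, by taking $Z=\{0\}$. Likewise, $\gamma\wedge\mathsf X\gamma$ serves every $K$ with $|K|\le2$, by taking $Z=\{0,1\}$.

**Step 2.** We show by induction that an outer node serves every set $K$ of at most two of its leaves that are pairwise coupled. Serving is preserved by $\mathsf X$. If formulas with disjoint leaves serve $K_1$ and $K_2$, their conjunction serves $K_1\cup K_2$. With Step 1, this settles leaves, $\wedge$, $\Diamond$, $\Box$ and $\mathcal U$.

At an outer disjunction, $K$ lies in one operand. Put $Y_z=\emptyset$ in the other operand, which is then false under small traces.

Finally, consider $\alpha\,\mathcal R\gamma$. If $K$ avoids $\alpha$, put $Y_z=\emptyset$ in $\alpha$ and use the sets for $\gamma\wedge\mathsf X\gamma$. Otherwise $\gamma$ contains at most one leaf of $K$. Use Step 1 with $Z=\{0\}$ for $\gamma$, and the induction hypothesis for $\alpha$. Under small traces $\gamma$ holds at most once, so the node equals $\alpha\wedge\gamma$. This gives (a) and (b). ∎

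Choose $\ell\ge1$ such that $\beta$ at time $t$ depends only on its leaves on $[t,t+\ell]$. We may assume $Y_z\subseteq[0,\ell]$, since deleting the other points preserves (a) and (b).

Let $E$ be a set of oriented edges of $G_\beta$, with a set $\Delta_{de}\subset\mathbb Z$ for each $de\in E$. Call an integer $\delta$ *forbidden* for $de$ if its distance from $\Delta_{de}$ exceeds $2\ell$.

**Lemma B.4.** *For every integer $R\ge1$, there are $W=O(R^2)$ and traces for the leaves of $\beta$, false outside $(0,W)$, such that the following hold for $\tau\in[-R,R]^c$.*

1. *If $\tau_d-\tau_e$ is forbidden for some $de\in E$, then $\beta$ holds somewhere in $[0,W]$.*
2. *For each $t$, either $\beta$ fails at $t$ for all $\tau$, or there are $de\in E$ and a $\delta$ forbidden for $de$, both independent of $\tau$, such that $(\tau,t)\models\beta$ implies $|\tau_d-\tau_e-\delta|\le2\ell$.*

*Proof.* Write $\tau_z$ for the shift of the clock of leaf $z$, and put $N=2R+\ell$. For each $de\in E$, fix coupled leaves $u,v$ reading $d,e$, together with their sets $Y_z$ from Lemma B.3.

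Create one segment for each choice of $de$, of a forbidden $\delta\in[-2R,2R]$, and of residues $s_z\in[0,\ell]$ for the leaves $z\ne u,v$. There are $J=O(R)$ segments. The $j$-th occupies $[o-N,o+N]$ with $o=4Nj$. Within it:

- $u$ is true exactly on $o+Y_u$;
- $v$ is true exactly on $o-\delta+Y_v$;
- every other leaf $z$ is true exactly on $o+s_z+Y_z+(\ell+1)\mathbb Z$.

Outside the segments all leaves are false. Put $W=4N(J+1)$.

For (1), take the segment with $\delta=\tau_u-\tau_v$ and $s_z\equiv\tau_z-\tau_u\pmod{\ell+1}$. Let $t=o-\tau_u$. For $y\in Y_z$, the time $t+y+\tau_z$ lies in this segment, and $z$ is true there. By (a), $(\tau,t)\models\beta$.

For (2), evaluation at $t$ reads only the times in $[t-R,t+\ell+R]$. This interval meets at most one segment. If it meets none, $\beta$ is false. Otherwise, set the shifted traces to false outside $[t,t+\ell]$, which does not affect $\beta$ at $t$. The resulting traces are small, because the window contains exactly one period.

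By (b), $\beta$ can hold at $t$ only if both $u$ and $v$ are true somewhere in the window. In that case $o+y-\tau_u$ and $o-\delta+y'-\tau_v$ differ by at most $\ell$ for some $y,y'\in[0,\ell]$. Hence $|\tau_u-\tau_v-\delta|\le2\ell$. ∎

A *constraint problem* on a graph $\Gamma$ gives each vertex a finite set of values and each edge a set of allowed pairs. A *$k$-consistent family* is a nonempty set of assignments to at most $k$ vertices with three properties. Each member respects the edges within its domain. The family is closed under restriction. Each member with fewer than $k$ vertices extends within the family to any further vertex.

**Lemma B.5.** *Let $\Gamma$ be a connected minor of $G_\beta$ with at least one edge. Suppose that any two of its edges with a common endpoint lie on a cycle of length at most $g$, where $g\ge3$. Consider a constraint problem on $\Gamma$ with at most $\nu$ vertex–value pairs, and put*
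$$r_0=(4\ell c+1)(2\nu+1)^{2g}.$$
*For every integer $R\ge r_0$, one can construct in time $O(R^3)$ an instance of the template with $H=O(R^2)$ such that:*

1. *if the problem is solvable, then $\rho<r_0$;*
2. *if it is unsolvable, then $\rho\ge R$;*
3. *if $\Gamma$ is a subgraph of $G_\beta$ and there is a $k$-consistent family, then $\theta^k<r_0$.*

*Proof.* We use the classical greedy construction of Sidon-type sets. Give each vertex–value pair in turn the least positive integer that is not a signed sum of at most $2g-1$ earlier ones. There are at most $(2\nu+1)^{2g-1}$ such sums. Multiply all these integers by $\lambda=4\ell c+1$, and also by $-1$ if $S_r=[-r,0]$. This gives codes $f(v,y)\in S_{r_0}\cap\lambda\mathbb Z$. They are distinct, and no nonempty signed sum of at most $2g$ distinct codes vanishes.

Represent $\Gamma$ in $G_\beta$ by disjoint trees, one per vertex, and by one connecting edge for each edge of $\Gamma$. If $\Gamma$ is a subgraph, use one-vertex trees. Let $E$ consist of all these edges. Put $\Delta=\{0\}$ on tree edges. On the edge from the tree of $v$ to the tree of $v'$, put
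$$\Delta=\{f(v,y)-f(v',y'):(y,y')\text{ is allowed}\}.$$
Apply Lemma B.4 and isolate the block, with $H=W+O(1)$. The difference 0 is forbidden on every connecting edge, so the unshifted signal satisfies $\varphi$.

(1) Given a solution, shift each tree by the code of its vertex's value, and all other clocks by 0. Every difference lies in its set $\Delta$. By Lemma B.4(2), $\beta$ never holds.

(2) Suppose that $\tau\in S_R^c$ violates $\varphi$. By Lemma B.4(1), each difference along $E$ is within $2\ell$ of its set $\Delta$. For each edge of $\Gamma$, select an allowed pair that witnesses this.

A cycle of $\Gamma$ of length at most $g$ lifts to a cycle in $E$ with at most $c$ edges. Along the lifted cycle the differences of $\tau$ sum to zero. Hence
$$\Big|\sum_v\big(f(v,y_v)-f(v,y'_v)\big)\Big|\le2\ell c<\lambda,$$
where $v$ runs over the cycle of $\Gamma$ and $y_v,y'_v$ are the values selected by its two cycle edges. The sum is a multiple of $\lambda$, so it is zero. By the choice of codes, $y_v=y'_v$ for all $v$. Thus all edges at a vertex select the same value, and the problem is solvable.

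(3) Take $r=r_0$. Let $F\subseteq P$ consist of the partial shifts whose restriction to the vertices of $\Gamma$ encodes a member of the family. Then $\sigma_0\in F$. The restriction and extension properties show that $P\setminus F$ is closed.

No $\sigma\in F$ is valid for $\beta$ at any time $t$. This is clear if $\beta$ always fails at $t$. Otherwise take $de$ and $\delta$ from Lemma B.4(2). If $\sigma$ assigns both $d$ and $e$, their difference lies in $\Delta_{de}$, so every extension falsifies $\beta$. If one of them is unassigned, it can be chosen so that $|\tau_d-\tau_e-\delta|>2\ell$, because $|S_{r_0}|>4\ell+1$.

By Lemma A.1(1), every $C_\beta(t)$ lies in the closed set $P\setminus F$. So does $C_\varphi(0)=\bigsqcup_{t\in[0,W]}C_\beta(t)$. Hence $r_0$ is not certified, and Lemma A.1(3) gives $\theta^k<r_0$. ∎

### B.4 Proof of Theorem 5.4

If $w=0$, take all leaves constantly true. Otherwise, since all interfaces are empty, some block $\beta$ has $\mathrm{tw}(G_\beta)=w-1$. By Theorem 4.1 it suffices to treat $k=w-1$, and we may assume that $R$ is a large integer.

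**Case $w=1$.** Give all operators of $\beta$ the intervals for inner nodes, and run the construction of Step 1 of Lemma B.3 with $Z=\{R\}$. Let each leaf $z$ be true exactly on $Y_z$, which has at most one element. Two leaves with nonempty sets meet at a $\wedge$ or $\mathcal U$ node, so they are coupled. As $G_\beta$ has no edges, all such leaves read the same clock $d$.

Thus $\beta$ holds at time $R-\tau_d$. Isolating the block with $W=2R$ gives $\rho\ge R$. No leaf of $\beta$ is true at two consecutive times, so $\theta^0=0$. Take $r_0=1$.

**Case $w\ge2$.** The treewidth of $G_\beta$ is attained by a subgraph $\Gamma$ that is 2-connected or a single edge. It satisfies the cycle condition of Lemma B.5 with $g=\max(3,c)$.

Use the following parity problem; compare [15]. A value of a vertex is a labeling of its incident edges by bits. The sum must be odd at one distinguished vertex and even at all others. Adjacent vertices must agree on their common edge. Summing the parities shows that there is no solution.

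Since $\mathrm{tw}(\Gamma)\ge k$, the theorem of Seymour and Thomas [20] gives a *haven*. This is a map $h$ that assigns to each set $X$ of at most $k$ vertices a component of $\Gamma-X$, with $h(X')\subseteq h(X)$ whenever $X\subseteq X'$.

Admit an assignment on $X$ if it is induced by a labeling of all edges whose parity is wrong at exactly one vertex, and that vertex lies in $h(X)$. The zero labeling shows that the empty assignment is admitted. Restrictions are admitted by the monotonicity of $h$. To extend from $X$ to $X\cup\{v\}$, flip the bits along a path in $h(X)$ from the wrong vertex to a vertex of $h(X\cup\{v\})$. This changes no edge incident to $X$.

The admitted assignments therefore form a $k$-consistent family. Lemma B.5 gives $\rho\ge R$ and $\theta^k<r_0$, where $r_0$ depends only on the template. ∎

### B.5 Proof of Theorem 5.5

Choose a block with $\mathrm{tw}(G_\beta)=w-1$. By [21], there is an absolute $\epsilon_0>0$ such that every graph of treewidth $w-1$ has an $m\times m$ grid minor with $m=\Omega(w^{\epsilon_0})$. In the general case, let $\Gamma$ be this grid.

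For a repetition-free template, we show instead that $G_\beta$ contains $\Gamma=K_{m,m}$ with $m=\lfloor w/3\rfloor$. The graph $G_\beta$ is built from single vertices by disjoint unions, at outer disjunctions, and by complete joins, at all other binary nodes. We claim that such a graph without a $K_{j,m}$ subgraph, where $1\le j\le m$, satisfies
$$\mathrm{tw}+1\le j+2m-2 .$$
This is clear for a vertex and is preserved by disjoint unions. Consider a complete join of $G_1$ and $G_2$ with $|G_1|\le|G_2|$. If $|G_2|<m$, there are at most $2m-2$ vertices. Otherwise $|G_1|<j$, and $G_2$ has no $K_{j-|G_1|,m}$ subgraph. Apply induction to $G_2$ and add $G_1$ to every bag. This proves the claim. Since $w>3m-2$, the graph $G_\beta$ contains $K_{m,m}$.

For large $w$, both choices of $\Gamma$ satisfy the hypotheses of Lemma B.5 with $g=6$.

Given a graph on $n$ vertices, split its vertices into parts $V_1,\dots,V_m$ of size at most $\lceil n/m\rceil$. Call 3-colorings of $V_i$ and $V_j$ *compatible* if they are restrictions of one proper coloring of the subgraph induced by $V_i\cup V_j$. Define a constraint problem as follows.

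- On $K_{m,m}$, the $i$-th vertex of either side takes a coloring of $V_i$, and the edges allow compatible pairs.
- On the grid, vertex $(i,j)$ takes a compatible pair of colorings of $V_i$ and $V_j$. Edges within a row preserve the first coloring, and edges within a column preserve the second.

Either problem is solvable exactly when the graph is 3-colorable.

Apply Lemma B.5 with $\nu=2m^2\,9^{\lceil n/m\rceil}$ and $R=r_0^2$, so that $H=O(r_0^4)$. If the graph is 3-colorable, the algorithm returns less than $r_0$. Otherwise it returns at least $r_0^2/H^{1/5}$, which exceeds $r_0$ for large $n$.

This decides 3-colorability in time $2^{O((\xi+1)n/m)}$, with an absolute constant in the exponent. ETH forces $\xi+1=\Omega(m)$. Both bounds follow by choosing $\kappa$ small and $w_0$ large. ∎

## Appendix C. Proofs of Section 6

### C.1 Proof of Proposition 6.1

For a leaf, membership of $\sigma$ in $C_\psi(t)$ is a constant or a conjunction of at most $(2H+1)^a$ binary variables or their complements. A meet requires one AND gate for each $\sigma\in P$. A join is obtained from the union by $|P|$ rounds of (C1) and (C2), since each round before stabilization adds an element. Each round is a layer of ORs of ANDs. Since $|P|=O((cH)^k)$, the circuits for all $r\le H$ have polynomial size. Only the predicate variables are binary, and there are at most $|AP|(H+1)^a$ of them.

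Fix a trajectory, and with it the binary variables. By induction along the circuits, the constraints force every false gate to be 0. Setting every gate to its truth value satisfies all gate constraints. Thus $y_{r^*}=1$ is feasible exactly when $r^*$ is certified, in which case $\varphi$ is satisfied.

The largest feasible objective value for this trajectory is the number of certified radii in $\{1,\dots,H\}$. By Lemma A.1(3), that number is $\min(\theta^k,H)$. For $k\ge w(\varphi)$, it equals $\min(\rho,H)$ by Theorem 5.2. Since $\rho\ge H$ implies $\rho=\infty$, every maximizer also maximizes $\rho$. ∎
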